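# Two-Sided Characterization of Seizure Thresholds in Excitatory Networks of Bistable Oscillators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Seizure onset is often modeled as the escape of a network of bistable oscillators from the region of attraction of its resting equilibrium. We ask how the wiring sets the threshold for this escape. We treat all directed networks with nonnegative additive coupling, a common frequency, and a linearly stable equilibrium. One explicit test on the linearized network determines the radius of the region of attraction, the largest tolerable input, and the barrier, that is, the small-noise exponent of the mean time to seizure. The upper and lower bounds differ by at most a universal constant times the logarithm of a condition number. For the barrier, this logarithm disappears in undirected networks but cannot be dropped from our bound in general. If the nodes share their cubic coefficient and no node's total incoming weight exceeds its damping, a forecast statistic of seizure-free activity gives the barrier to the same accuracy. In directed networks, the barrier can tend to zero while the eigenvalues, the single-node spectra, and the radius of attraction give no warning. With weights of both signs, no polynomial-time algorithm approximates the barrier within a constant factor unless the exponential time hypothesis fails.

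## I. INTRODUCTION

People with epilepsy spend most of their time free of seizures, and clinical decisions often rest on recordings that contain few seizures or none. One would like to know which features of a brain network make seizures likely, and whether those features are visible in normal activity.

Bistable models make this question precise. Normal activity is a stable equilibrium, and a seizure begins when a perturbation removes the state from its region of attraction. Qin, El-Gazzar, Bassett, Pasqualetti, and van Gerven [1] found this region for one oscillator and gave an input-to-state estimate. For a homogeneous complete network, they constructed a ball inside the region. They proposed that the size of the region separates epileptic from healthy dynamics, and they left heterogeneous networks open.

**Related work.** The model originates in [2], [3]. Escape times have been analyzed for small motifs [3], [4] and, with scalar nodes, for symmetric rings [5] and diffusive networks with heterogeneous degrees [6]. Directed networks generally have no potential, and even two-node barriers have been computed numerically [7]. For large directed networks, simulations relate seizure propensity to spectral radius and trophic structure [8]. Feedback designs appear in [9], [10]. Evidence on whether variance and autocorrelation signal seizure risk is mixed [11], [12]. Recovery and escape are different questions [13], and non-normality has been argued to accelerate escape [14]. We know of no earlier upper and lower bounds on the barrier that nearly match on all excitatory networks.

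Our analysis draws on the theory of the equation $x_t=\Delta x+x^3$. Weissler [15] showed that a positive global solution requires a universal bound on $\sup_t\sqrt t\,\|e^{t\Delta}x_0\|_\infty$. Smallness of this quantity does not in general prevent blow-up [16]. Semigroup criteria on graphs and other spaces appear in [17], [18]. We borrow a concave substitution from Brezis and Cabré [19] and an integration over scales in the spirit of Rumin [20]. To remove logarithms, we use the link between semigroups and Sobolev inequalities [21], Maz'ya's truncation as presented in [22], and Hedberg's pointwise estimate [23].

**Contribution.** First, we give a Weissler-type test that applies to every linearly stable excitatory network with a common frequency, including networks that amplify perturbations. We prove its converse up to a single logarithm (Theorem 1). This yields two-sided bounds on the radius of attraction and on tolerable inputs.

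Second, we determine the small-noise barrier of these networks to the same accuracy, and up to a universal constant for undirected or balanced ones (Theorem 2). The corresponding constant-factor problem for signed weights is computationally hard under the exponential time hypothesis (Theorem 3).

Third, for non-amplifying networks with a common cubic coefficient, we express the barrier through seizure-free fluctuations (Theorem 4). The relevant statistic measures how far ahead a node can be forecast. It reduces to the autocovariance in undirected networks. In directed networks, neither the autocovariance nor the radius of attraction can replace it (Proposition 1).

**Notation:** Inequalities, moduli, products, quotients, and powers of vectors are entrywise. The norm $\|\cdot\|$ is Euclidean, $e_k$ is the $k$th coordinate vector, $\mathbf 1$ is the all-ones vector, and $s_+=\max(s,0)$. A matrix is Metzler if its off-diagonal entries are nonnegative. By *comparison* we mean the following standard fact: if $A(t)$ is continuous and Metzler, $\dot y\ge A(t)y$ almost everywhere, and $y(0)\ge0$, then $y(t)\ge0$ for $t\geq 0$. The symbols $\lesssim$, $\gtrsim$, and $\asymp$ hide universal constants.

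## II. Problem Formulation

Writing the state of node $k$ as $z_k\in\mathbb C$, we consider

$$
\dot z_k=\big(\sigma_k+i\omega+2a_kb_k|z_k|^2-b_k|z_k|^4\big)z_k+\sum_{j\ne k}c_{kj}z_j+u_k,\qquad k=1,\dots,n. \tag{1}
$$

Here $a_k,b_k>0$ and $-a_k^2b_k<\sigma_k<0$, so each isolated node is bistable. The weights $c_{kj}$ are real, $c_{kk}=0$, and $u$ is locally integrable. Multiplying $z$ and $u$ by $e^{-i\omega t}$ removes the frequency, so we set $\omega=0$. A nonnegative state then represents nodes in phase, and a nonnegative input represents resonant forcing.

Let $M=\operatorname{diag}(\sigma_k)+[c_{kj}]$. **We assume throughout that $M$ is Hurwitz.** The network is *excitatory* if all $c_{kj}\ge0$, and *undirected* if $M=M^\top$.

Put $\alpha_k=a_kb_k$. The separatrix of the isolated node has radius $r_k$, where $r_k^2=a_k-\sqrt{a_k^2+\sigma_k/b_k}$. Since $\sigma_k+2\alpha_kr_k^2=b_kr_k^4$ and $r_k^2<a_k$, we have

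$$
r_k^2\ge\frac{|\sigma_k|}{2\alpha_k},\qquad 2\alpha_ks^3-b_ks^5\ge\alpha_ks^3\quad\text{for }0\le s\le r_k. \tag{2}
$$

Let $\mathcal A$ be the region of attraction of $z=0$ when $u=0$. The first lemma identifies states from which a seizure persists.

**Lemma 1.** Consider an excitatory network with $u\ge0$. If $\operatorname{Re}z(0)\ge0$, $\operatorname{Im}z(0)\ge0$, and $|z_k(0)|>r_k$, then $|z_k(t)|>r_k$ for all $t\ge0$. In particular, every real $x\ge0$ with some $x_k>r_k$ is a limit of points outside $\overline{\mathcal A}$.

*Proof.* Along the solution, $\dot z=A(t)z+u$ with $A(t)$ real and Metzler. Hence the real and imaginary parts stay nonnegative. The coupling and the input therefore contribute nonnegatively to $d|z_k|/dt$, so $|z_k|$ dominates the amplitude of an isolated node. For $\eta>0$, a whole neighborhood of $x+\eta(1+i)\mathbf 1$ satisfies the hypotheses and is thus disjoint from $\mathcal A$. ∎

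**Definition 1.** Let $u=\varepsilon\dot W$, where $W$ is a standard Brownian motion in $\mathbb C^n=\mathbb R^{2n}$. The *time to seizure* $\tau_\varepsilon$ is the first exit time from $\mathcal A$, starting at $0$. The *barrier* $B$ is any limit point of $\varepsilon^2\log\mathbb E\tau_\varepsilon$ as $\varepsilon\to0$. All our bounds hold for every such limit point.

Let $J(z)$ be the infimum of the cost $\frac12\int_0^T\|u\|^2dt$ over all $T$ and all inputs that steer $0$ to $z$ in time $T$. The following consequence of Freidlin–Wentzell theory is proved in the Appendix.

**Lemma 2.** For weights of any sign, $J$ is continuous and
$$\inf_{z\notin\mathcal A}J(z)\le B\le\inf_{z\notin\overline{\mathcal A}}J(z).$$

Our goal is to describe $\mathcal A$, the tolerable inputs, and $B$ without solving a nonlinear control problem.

## III. Regions of Attraction and Forced Networks

In this section the network is excitatory, so $e^{tM}\ge0$ and $-M^{-1}\ge0$.

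### A. A linear test for seizure onset

A *profile* is a vector $\phi>0$ with $M\phi\le0$. One always exists, namely $\phi=-M^{-1}\mathbf 1$. Fix any profile and define

$$
D=\operatorname{diag}(\alpha_k\phi_k^2),\qquad \psi=-M^{-1}D\phi,\qquad T_+=\max_k\frac{\psi_k}{\phi_k},\qquad T_-=\min_k\frac{D_{kk}}{|\sigma_k|}.
$$

The equation $-M\psi=D\phi$ gives $|\sigma_k|\psi_k\ge D_{kk}\phi_k$. Hence

$$
T_+\ge D_{kk}/|\sigma_k|\ge T_-\quad\text{for all }k. \tag{3}
$$

The logarithmic factor in our bounds is

$$
\ell=\log(16\,T_+/T_-)\ge\log16 .
$$

The ratio $T_+/T_-$ is a condition number. To compare it with a familiar one, let $\kappa=\max_k|\sigma_k|\cdot\|M^{-1}\|_\infty$. If $\phi=\mathbf 1$ and the $\alpha_k$ are equal, then $T_+/T_-=\kappa$. If $\phi=-M^{-1}\mathbf 1$, then $1/|\sigma_k|\le\phi_k\le\|M^{-1}\|_\infty$, which gives $T_+/T_-\le\kappa^3\max_k\alpha_k/\min_k\alpha_k$.

The test compares the linearized network with a copy that has extra damping $\lambda D$. For $\lambda>0$, let

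$$
K_\lambda(t)=e^{tM}-e^{t(M-\lambda D)}=\lambda\int_0^te^{(t-s)M}De^{s(M-\lambda D)}ds\ \ge0. \tag{4}
$$

Given an initial state and an input, set

$$
f(t)=e^{tM}|z(0)|+\int_0^te^{(t-s)M}|u(s)|\,ds,\qquad
h_\lambda(t)=K_\lambda(t)|z(0)|+\int_0^tK_\lambda(t-s)|u(s)|\,ds,
$$

$$
\theta=\sup_{k,\;t\ge0,\;\lambda>0}\ \frac{h_{\lambda,k}(t)^2}{\lambda\phi_k^2}.
$$

Thus $h_\lambda$ is the part of the linear response $f$ that lasts long enough to be removed by the extra damping.

**Theorem 1 (Seizure Threshold).** For every excitatory network and every profile, the following statements hold.

(i) If $\theta\le1/(192\ell)$, then $|z(t)|\le2f(t)+\sqrt{\theta/T_+}\,\phi$ and $|z_k(t)|<r_k$ for all $k$ and $t$. If, in addition, $u$ vanishes after some time, then $z(t)\to0$.

(ii) If $z(0)$ and $u$ are real and nonnegative and $\theta>4$, then some node satisfies $z_k(t)>r_k$ for all sufficiently large $t$.

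*Proof.* Write $\mathcal L=d/dt-M$. The definitions give

$$
\mathcal Lf=|u|,\qquad \mathcal Lh_\lambda=\lambda D(f-h_\lambda),\qquad h_\lambda(0)=0,\qquad 0\le h_\lambda\le f. \tag{5}
$$

Taking moduli in (1) gives, almost everywhere,

$$
\mathcal L|z|\le2\alpha|z|^3+|u|. \tag{6}
$$

**Case (i):** We build a supersolution of (6) by superposing the functions $h_\lambda$.

*Step 1: a bound on $f$.* Fix $k$ and take $\lambda=|\sigma_k|/D_{kk}$. By (5), $\dot h_{\lambda,k}\ge2\sigma_kh_{\lambda,k}+|\sigma_k|f_k$. Also $f_k(t+s)\ge e^{\sigma_ks}f_k(t)$. Therefore

$$
h_{\lambda,k}(t+s)\ge(e^{\sigma_ks}-e^{2\sigma_ks})f_k(t).
$$

Choose $s$ with $e^{\sigma_ks}=1/2$ and use $h_{\lambda,k}\le\phi_k\sqrt{\lambda\theta}$. With $\lambda_+=16/T_-$, we obtain

$$
f_k(t)\le4\sqrt{|\sigma_k|\theta/\alpha_k}\le\phi_k\sqrt{\lambda_+\theta}. \tag{7}
$$

If $\theta=0$, the data vanish and there is nothing to prove. Assume $\theta>0$.

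*Step 2: superposition.* Let $\lambda_-=1/T_+$, so that $\ell=\log(\lambda_+/\lambda_-)$. Define

$$
q=\sqrt{\lambda_-\theta}\,\phi,\qquad p=(f-q)_+,\qquad w=\int_{\lambda_-}^{\lambda_+}h_\lambda\,\frac{d\lambda}{\lambda}.
$$

Then $0\le w\le\ell f$. Moreover, $f-h_\lambda\ge(f-\phi\sqrt{\lambda\theta})_+$, and the right side vanishes for $\lambda\ge\lambda_+$ by (7). Using (5) and substituting $\rho=\phi_k\sqrt{\lambda\theta}$, we find

$$
(\mathcal Lw)_k\ge\alpha_k\phi_k^2\int_{\lambda_-}^\infty\big(f_k-\phi_k\sqrt{\lambda\theta}\big)_+d\lambda
=\frac{\alpha_k}{\theta}\int_{q_k}^\infty2\rho\,(f_k-\rho)_+\,d\rho\ge\frac{\alpha_kp_k^3}{3\theta}.
$$

The last inequality follows on replacing the factor $\rho$ by $\rho-q_k$.

*Step 3: the supersolution.* Set

$$
\bar x=f+w/\ell+\lambda_-^{3/2}\theta^{1/2}\psi .
$$

Since $\lambda_-\psi\le\phi$, we have $\bar x\le2f+q\le2p+3q$. Hence $2\bar x^3\le64p^3+216q^3$. On the other hand, $\mathcal L\psi=\alpha\phi^3$, so the assumption on $\theta$ gives

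$$
\mathcal L\bar x\ge|u|+\alpha\Big(\frac{p^3}{3\theta\ell}+\frac{q^3}{\theta}\Big)\ge|u|+2\alpha\bar x^3 .
$$

Subtract (6) and factor the difference of cubes. As $\bar x(0)\ge|z(0)|$, comparison yields $|z|\le\bar x\le2f+q$.

By (3), $q_k^2\le|\sigma_k|\theta/\alpha_k$. Together with (7) and (2), this gives $|z_k|^2\le81|\sigma_k|\theta/\alpha_k<r_k^2$.

*Step 4: convergence.* If $u$ eventually vanishes, then $f\to0$, so eventually $|z|\le2q$. Inequality (6) then gives

$$
\frac{d}{dt}|z|\le(M+8\lambda_-\theta D)|z|.
$$

This Metzler matrix is Hurwitz, because it maps $\psi>0$ to a vector bounded above by $-(1-8\theta)D\phi<0$. Hence $z\to0$.

**Case (ii):** The solution $x=z$ is real and nonnegative. By Lemma 1, it suffices to show that $\theta\le4$ whenever $x_k(t)\le r_k$ for all $k$ and $t$. In that case (2) gives $\mathcal Lx\ge u+\alpha x^3$, and so $x\ge f$.

Fix $\lambda>0$ and define

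$$
F(g)=\begin{cases}g,&0\le g\le\sqrt\lambda,\\ 2\sqrt\lambda-\lambda/g,&g\ge\sqrt\lambda.\end{cases}
$$

This function is $C^1$, increasing, and concave. It satisfies $F\le2\sqrt\lambda$ and $F'(g)g^3+\lambda F(g)\ge\lambda g$.

Put $g=x/\phi$ and $y=\phi F(g)$. Bounding each $F(g_j)$ by the tangent line at $g_k$, and then using $M\phi\le0$, we get

$$
(My)_k\le F'(g_k)(Mx)_k+(M\phi)_k\big(F(g_k)-g_kF'(g_k)\big)\le F'(g_k)(Mx)_k .
$$

Thus $\mathcal Ly\ge F'(g)\mathcal Lx$, and

$$
(\mathcal L+\lambda D)y\ge\alpha\phi^3\big(F'(g)g^3+\lambda F(g)\big)\ge\lambda Dx\ge\lambda Df=(\mathcal L+\lambda D)h_\lambda .
$$

Comparison gives $h_\lambda\le y\le2\sqrt\lambda\,\phi$. Since $\lambda$ is arbitrary, $\theta\le4$. ∎

Case (i) uses the dynamics only through (6). It therefore remains valid if the nodes have different frequencies, and if each weight is replaced by any complex number of modulus at most $c_{kj}$.

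### B. Regions of attraction and tolerable inputs

Consider the convex set

$$
\mathcal P=\{z:\ K_\lambda(t)|z|\le\sqrt\lambda\,\phi\ \text{ for all }t\ge0,\ \lambda>0\}.
$$

For $p\in\{1,2,\infty\}$, define

$$
\Theta_p=\sup_{k,\;\lambda>0}\ \frac{1}{\lambda\phi_k^2}\,\Big\|\,t\mapsto\|e_k^\top K_\lambda(t)\|\,\Big\|_{L^p(0,\infty)}^2 .
$$

These numbers are positive. They are finite because, by (4), the $L^p$ norm is $O(\min\{1,\lambda\})$.

Let $R$ be the radius of the largest open ball about $0$ contained in $\mathcal A$. Let $\bar u$ be the supremum of all $\rho$ such that every input with $\sup_t\|u(t)\|\le\rho$ keeps all $|z_k|\le r_k$ when $z(0)=0$.

**Corollary 1 (Region of Attraction and Input Margin).** For every excitatory network and every profile,

$$
(192\ell)^{-1/2}\,\mathcal P\subset\mathcal A,\qquad \mathcal A\cap\mathbb R^n_{\ge0}\subset2\mathcal P,
$$

$$
\frac1{192\ell\,\Theta_\infty}\le R^2\le\frac4{\Theta_\infty},\qquad\qquad \frac1{192\ell\,\Theta_1}\le\bar u^2\le\frac4{\Theta_1}.
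$$

*Proof.* The inclusions are Theorem 1 with $u=0$. By the Cauchy–Schwarz inequality, the supremum of $\theta$ over $\|z(0)\|\le1$ with $u=0$ is $\Theta_\infty$. Its supremum over $\sup_t\|u(t)\|\le1$ with $z(0)=0$ is $\Theta_1$. Both suprema are approached by nonnegative data proportional to rows of $K_\lambda$. Since $\theta$ is homogeneous of degree two in the data, Theorem 1 gives the bounds. ∎

## IV. Noise-Driven Networks

The barrier is governed by the remaining index,

$$
\Theta:=\Theta_2=\max_k\Theta^{(k)},\qquad
\Theta^{(k)}=\sup_{\lambda>0}\frac1{\lambda\phi_k^2}\int_0^\infty\big\|e_k^\top\big(e^{tM}-e^{t(M-\lambda D)}\big)\big\|^2dt .
$$

For each $\lambda$, one Lyapunov equation of order $2n$ gives all these integrals. By (4), $K_\lambda/\lambda$ decreases in $\lambda$, so restricting $\lambda$ to powers of two loses at most a factor of two.

We call an excitatory network *non-amplifying* if $M\mathbf 1\le0$, that is, if no node's total incoming weight exceeds $|\sigma_k|$. We call it *balanced* if, in addition, $M^\top\mathbf 1\le0$ and the $\alpha_k$ are equal.

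**Theorem 2 (Mean Time to Seizure).** For every excitatory network and every profile,

$$
\frac1{384\,\ell\,\Theta}\le B\le\frac2\Theta. \tag{8}
$$

The logarithm can be removed in two cases.

(i) If the network is undirected, then $B\ge2^{-15}/\Theta$ for every profile.

(ii) If the network is balanced and $\phi=\mathbf 1$, then $B\ge1/(656\,\Theta)$.

We have not optimized the constants. For undirected networks we need an energy estimate, which holds for weights of any sign.

**Lemma 3.** Let $H=-M$ be symmetric and let $E(z)=z^*Hz$. If $\sum_k\alpha_k|z_k|^4\le S\,E(z)^2$ for all $z\in\mathbb C^n$, then $B\ge1/(4S)$.

*Proof.* The system is $\dot z=-\nabla U+u$, where

$$
U=\tfrac12E-\tfrac12\sum_k\alpha_k|z_k|^4+\tfrac16\sum_kb_k|z_k|^6\ \ge\ \tfrac12(E-SE^2). \tag{9}
$$

Along solutions, $\dot U\le\|u\|^2/4$. Starting from $0$, an input of cost less than $1/(4S)$ therefore keeps $\sup_tU<1/(8S)$. By (9), the trajectory and its limit points remain in $\{E<1/(2S)\}$.

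After the input ends, LaSalle's principle shows that every limit point is a critical point of $U$. At such a point, $0=\operatorname{Re}(z^*\nabla U)\ge E-2SE^2$, which forces $z=0$. Thus $J\ge1/(4S)$ outside $\mathcal A$, and Lemma 2 applies. ∎

*Proof of Theorem 2.* For $z(0)=0$, the Cauchy–Schwarz inequality gives $\theta\le\Theta\|u\|_{L^2}^2$. By Theorem 1(i), no input of cost at most $1/(384\ell\Theta)$ leads out of $\mathcal A$. Lemma 2 gives the lower bound in (8).

For the upper bound, fix $0<\Theta'<\Theta$. Choose $k,\lambda,T$ with $\int_0^T\|e_k^\top K_\lambda\|^2dt>\Theta'\lambda\phi_k^2$. On $[0,T]$, let $u(s)$ be the positive multiple of $K_\lambda(T-s)^\top e_k$ with $\|u\|_{L^2}^2=4/\Theta'$, and let $u=0$ afterwards. Then $u\ge0$ and $\theta>4$. By Theorem 1(ii), the trajectory reaches a state $x\ge0$ with some $x_j>r_j$. Lemmas 1 and 2 give $B\le J(x)\le2/\Theta'$. Now let $\Theta'\uparrow\Theta$.

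**Case (i):** We verify the hypothesis of Lemma 3 with $S=2^{13}\Theta$. Let $\mu$ be the measure that gives node $k$ mass $\alpha_k\phi_k^4$. We first show that

$$
\rho^4\,\mu\{k:\xi_k\ge\rho\phi_k\}\le32\,\Theta\,E(\xi)^2\qquad\text{for all }\xi\in\mathbb R^n,\ \rho>0. \tag{10}
$$

Assume $\xi\ne0$, write $E=E(\xi)$, and let $v(s)=2He^{-sH}\xi$. Then $\|v\|_{L^2}^2=2E$ and $\xi=\int_0^\infty e^{-sH}v(s)\,ds$. Put

$$
\lambda=\frac{\rho^2}{8\Theta E},\qquad H_\lambda=H+\lambda D,\qquad y=\int_0^\infty e^{-sH_\lambda}v(s)\,ds .
$$

Since $\xi-y=\int_0^\infty K_\lambda(s)v(s)\,ds$, we have $|\xi-y|\le\sqrt{2\lambda\Theta E}\,\phi=\rho\phi/2$. Also,

$$
y^\top H_\lambda y=\int_0^\infty(H_\lambda e^{-sH_\lambda}y)^\top v(s)\,ds\le\big(\tfrac12y^\top H_\lambda y\big)^{1/2}(2E)^{1/2}.
$$

Hence $\lambda y^\top Dy\le y^\top H_\lambda y\le E$. On the set in (10) we have $y_k\ge\rho\phi_k/2$, so its measure is at most $4E/(\lambda\rho^2)$. This proves (10).

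Next, let $g=|z|/\phi$. The symmetry of $H$ gives

$$
E(\phi g)=\tfrac12\sum_{k,j}c_{kj}\phi_k\phi_j(g_k-g_j)^2+\sum_k\phi_k(H\phi)_k\,g_k^2,
$$

and all coefficients in this identity are nonnegative. For $i\in\mathbb Z$, define $g^{(i)}=\min\{(g-2^i)_+,2^i\}$. Then $\sum_ig^{(i)}=g$ and $\sum_i|g^{(i)}_k-g^{(i)}_j|=|g_k-g_j|$. Consequently,

$$
\sum_iE(\phi g^{(i)})\le E(|z|)\le E(z),
$$

where the last inequality uses $c_{kj}\ge0$. Applying (10) with $\xi=\phi g^{(i)}$ and $\rho=2^i$ yields

$$
\sum_k\alpha_k|z_k|^4\le\sum_i2^{4(i+2)}\mu\{g\ge2^{i+1}\}\le2^{13}\Theta\sum_iE(\phi g^{(i)})^2\le2^{13}\Theta\,E(z)^2 .
$$

**Case (ii):** Write $\alpha$ for the common value of the $\alpha_k$. For a function $v$ on $[0,\infty)\times\{1,\dots,n\}$, extended by zero to negative times, let $(\mathcal S_sv)(t)=e^{sM}v(t-s)$. Because the network is balanced, $\mathcal S_s$ is a strongly continuous semigroup on $L^1$ that contracts both the $L^1$ and the $L^\infty$ norm. For such semigroups, the Dunford–Schwartz maximal theorem [24, Thm. VIII.7.7] implies

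$$
\|v^*\|_{L^2}\le3\|v\|_{L^2},\qquad\text{where}\quad v^*=\sup_{T>0}\frac1T\Big|\int_0^T\mathcal S_sv\,ds\Big|.
$$

Let $f$ and $h_\lambda$ correspond to an input $v\ge0$ and a zero initial state. Integration by parts gives

$$
f-h_\lambda=\int_0^\infty e^{-\lambda\alpha s}\mathcal S_sv\,ds\le\frac{v^*}{\lambda\alpha}.
$$

We also have $h_\lambda\le\sqrt{\lambda\Theta}\,\|v\|_{L^2}$. At each time and node where $f>0$, choose $\lambda$ so that this last bound equals $2f/3$. We obtain $\alpha f^3\le\frac{27}4\Theta\|v\|_{L^2}^2\,v^*$, and therefore

$$
\|2\alpha f^3\|_{L^2}\le41\,\Theta\|v\|_{L^2}^3. \tag{11}
$$

Now let $z(0)=0$ and $0<\|u\|_{L^2}^2<1/(328\Theta)$. Take $v=|u|+2\alpha|z|^3$, so that $|z|\le f$ by (6). Apply (11) to the restriction of $v$ to $[0,t]$. The continuous function $N(t)=\|v\|_{L^2(0,t)}$ then satisfies

$$
N(t)\le\|u\|_{L^2}+41\,\Theta N(t)^3,\qquad N(0)=0.
$$

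This inequality excludes the value $N(t)=2\|u\|_{L^2}$. Hence $v\in L^2(0,\infty)$, so $f\to0$ and $z\to0$. Lemma 2 completes the proof. ∎

The nodewise indices also certify a resection, using only quantities computed on the intact network.

**Corollary 2 (Resection).** In an excitatory network, remove every node with $\Theta^{(k)}>\vartheta$. The remaining network, if nonempty, has barrier at least $1/(384\,\ell\,\vartheta)$.

*Proof.* The remaining principal submatrix of $M$ is Hurwitz, and the restriction of $\phi$ is a profile for it. Removing nodes cannot increase the remaining entries of $e^{tM}$ or $e^{t(M-\lambda D)}$. By (4), it cannot increase those of $K_\lambda$ either. Hence no remaining $\Theta^{(k)}$ increases. Likewise, $T_+$ does not increase and $T_-$ does not decrease. Now apply (8). ∎

It is natural to ask for a similar index when weights have both signs. The next result, proved in the Appendix, shows that no efficiently computable one should be expected.

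**Theorem 3 (Signed Networks).** Assume the exponential time hypothesis. For undirected networks with rational parameters, weights of both signs, and $M$ Hurwitz, no polynomial-time algorithm approximates $B$ within a constant factor.

## V. From the Network Model to Seizure-Free Recordings

For small noise, seizure-free activity is described to leading order by $z=\varepsilon\zeta$, where $\zeta$ is the stationary solution of $d\zeta=M\zeta\,dt+dW$. Consider the best forecast of node $k$ at horizon $t$, given the present state of the network. Its variance is

$$
V_k(t)=\operatorname{Var}\big(\mathbb E[\operatorname{Re}\zeta_k(t)\mid\zeta(0)]\big)=\int_t^\infty p_k(s)\,ds,\qquad p_k(s)=\|e_k^\top e^{sM}\|^2 .
$$

We define the *predictability* of the network as

$$
\Pi=\max_k\ \sup_{t>0}\ t\,V_k(t).
$$

**Theorem 4 (Fluctuations and Escape).** Consider a non-amplifying excitatory network with $\alpha_k=\alpha$ for all $k$. Then

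$$
\frac1{540\log(16\kappa)}\le\alpha\,\Pi\,B\le5. \tag{12}
$$

If the network is balanced, the left side can be replaced by $1/920$. This applies in particular if it is undirected. In that case, $\Pi=\frac12\max_k\sup_t t\,\Gamma_k(t)$, where $\Gamma_k$ is the autocovariance of $\operatorname{Re}\zeta_k$.

*Proof.* Take $\phi=\mathbf 1$ and put $\nu=\lambda\alpha$. Then $K_\lambda(s)=(1-e^{-\nu s})e^{sM}$, so

$$
\Theta=\alpha\sup_{k,\nu}\frac1\nu\int_0^\infty(1-e^{-\nu s})^2p_k(s)\,ds .
$$

Choosing $\nu=5/(4t)$ and keeping only $s\ge t$ gives $\Theta\ge0.4\,\alpha\Pi$. Conversely, integration by parts and $V_k(s)\le\Pi/s$ give

$$
\frac1\nu\int_0^\infty(1-e^{-\nu s})^2p_k\,ds=2\int_0^\infty(e^{-\nu s}-e^{-2\nu s})V_k\,ds\le2\Pi\log2 .
$$

Thus $\Theta\le1.4\,\alpha\Pi$, and the bounds follow from Theorem 2. For symmetric $M$, we have $\Gamma_k(t)=[e^{tM}(-2M)^{-1}]_{kk}=V_k(t/2)$. ∎

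In the original frame, $\Gamma_k$ is the envelope of the autocovariance. The unscaled signal $\varepsilon\zeta$ has predictability $\varepsilon^2\Pi$, and $\log\mathbb E\tau_\varepsilon$ is of order $B/\varepsilon^2$. The relation between these two quantities therefore does not involve the noise level. For the undirected networks of Theorem 4, the order of $\log\mathbb E\tau_\varepsilon$ is determined by $\alpha$ and single-node autocovariances, without knowledge of the connections.

As an example, take the complete network of [1] with $n\ge2$, weights $C/n\ge0$, and stability margin $\delta=|\sigma|-C(n-1)/n>0$. Diagonalizing $M$ gives $B\asymp\min\{\sigma^2,\,n\delta^2\}/(ab)$.

In a directed network, a node can be predictable from distant nodes even though its own signal decorrelates quickly. The usual indicators can then fail together.

**Proposition 1 (Missed Warnings).** There is a sequence of balanced excitatory networks, built from copies of one fixed node with separatrix radius $r$, such that $B\to0$ while:

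(i) every eigenvalue of $M$ equals that of the isolated node;

(ii) the ratio of the power spectrum of $\zeta_k$ to that of the isolated node tends to one, uniformly in $k$ and in frequency;

(iii) $0.9\,r\le R\le r$.

*Proof.* Let $\sigma=-1$, $a=2$, and $b=1/2$, so that $\alpha=1$ and $r^2=2-\sqrt2$. Arrange $m$ layers of $N=\lceil m^{5/4}\rceil$ nodes, with $m$ large. Each node receives weight $1/N$ from every node in the preceding layer. This network is balanced, and $M$ is triangular, which gives (i).

Let $\pi_j(t)=e^{-t}t^j/j!$. For a node $k$ in layer $l$, row $k$ of $e^{tM}$ has entry $e^{-t}$ at $k$ and entries $\pi_j(t)/N$ on layer $l-j$. Therefore

$$
p_k(t)=e^{-2t}+\frac1N\sum_{j=1}^{l-1}\pi_j(t)^2,\qquad
\|e_k^\top(i\nu-M)^{-1}\|^2=\frac1{1+\nu^2}+\frac1N\sum_{j=1}^{l-1}\frac1{(1+\nu^2)^{j+1}} .
$$

The second expression is the power spectrum up to a fixed factor. The ratio in (ii) thus lies in $[1,1+m/N]$.

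Next,

$$
I_j:=\int_0^\infty\pi_j^2\,dt=2^{-2j-1}\binom{2j}{j}\asymp(j+1)^{-1/2},
$$

and $\pi_j^2/I_j$ is a gamma density with mean $j+\frac12$ and variance $(2j+1)/4$. For $j\ge m/2$, Chebyshev's inequality puts at least half of its mass beyond $m/4$. For $k$ in the last layer, it follows that $V_k(m/4)\gtrsim\sqrt m/N$. Hence $\Pi\gtrsim m^{1/4}$, and $B\to0$ by (12).

For (iii), let $u=0$ and $\|z(0)\|\le0.9\,r$. Then, for large $m$,

$$
4\int_0^\infty\|f\|_\infty^2\,dt\le4(0.9\,r)^2\Big(\frac12+O\big(\sqrt m/N\big)\Big)<1 .
$$

Following [15], set $\beta(t)=(1-4\int_0^t\|f\|_\infty^2ds)^{-1/2}$. This function is bounded, and $\mathcal L(\beta f)\ge2(\beta f)^3$. By (6) and comparison, $|z|\le\beta f\to0$. Thus $R\ge0.9\,r$. Lemma 1 gives $R\le r$. ∎

Finally, the logarithm in our general bounds is necessary. The proof is in the Appendix.

**Proposition 2 (Sharpness).** There are non-amplifying excitatory chains with $\alpha_k=1$ and $\kappa\to\infty$ for which $B\asymp1/(\Pi\log\kappa)$. For these chains and $\phi=\mathbf 1$, the lower bounds in (8) and (12) are attained up to universal constants.

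## VI. Concluding Remarks

For excitatory networks with a common frequency, one family of linear responses controls the region of attraction, the input margin, and the seizure barrier from above and below. Each of the three is given by a different norm of these responses. This explains why the radius of attraction need not reflect the risk of noise-driven seizures. For non-amplifying networks with a common cubic coefficient, that risk is reflected in the predictability of normal activity.

The results have limits. The noise tends to zero with the network fixed, and the recordings are assumed to resolve individual nodes. Onset means leaving the region of attraction, so it may be focal. For unequal frequencies we have established only the safety guarantee of Theorem 1(i). The factor $\ell$ can be large in strongly amplifying networks, and we do not know whether another efficiently computable index avoids it for all directed excitatory networks.

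## APPENDIX

*Proof of Lemma 2.* Two nearby points can be joined along a segment at unit speed, at a cost proportional to their distance, locally uniformly. Hence $J$ is continuous. It is also nonincreasing along unforced trajectories. Because of the quintic term, the drift $X$ of (1) satisfies

$$
2\operatorname{Re}\big(z^*X(z)\big)\le c_1-c_2\|z\|^6 \tag{13}
$$

for some $c_1,c_2>0$. Thus $\frac d{dt}\|z\|^2\le c_3-\|z\|^2+\|u\|^2$ for some $c_3$, and the sublevel sets of $J$ are bounded.

Let $0<h<\inf_{z\notin\mathcal A}J(z)$. The set $G=\{J<h\}$ is bounded, open, and forward invariant, and its closure is attracted to $0$. For such a domain, the Freidlin–Wentzell exit theorem [26, Thm. 5.7.11] gives

$$
\liminf_{\varepsilon\to0}\varepsilon^2\log\mathbb E\tau_G\ge\inf_{\partial G}J=h,
$$

where $\tau_G$ is the exit time from $G$. Since $\tau_\varepsilon\ge\tau_G$, the lower bound follows.

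For the upper bound, fix $z^\star\notin\overline{\mathcal A}$ and $h>J(z^\star)$. By (13), Itô's formula, and Jensen's inequality, $\mathbb E\|z(1)\|^2$ is bounded uniformly over initial states and $\varepsilon\le1$. Hence there is a closed ball $\mathcal K$ such that $z(1)\in\mathcal K$ with probability at least $1/2$, from any initial state.

Every $y\in\mathcal K\cap\overline{\mathcal A}$ can be steered to $z^\star$ in some time $T_y$ at cost less than $h$. Indeed, move to a nearby point of $\mathcal A$, wait until the state is near $0$, move to $0$, and then follow a nearly optimal path.

The sample-path large deviation lower bound is locally uniform in the initial state [26, Sec. 5.6]. We apply it to a thin tube around this path, truncating the drift outside a large ball. For initial states near $y$ and small $\varepsilon$, the process then leaves $\mathcal A$ by time $T_y$ with probability at least $e^{-h/\varepsilon^2}$. By compactness, one time $T$ works for all of $\mathcal K\cap\overline{\mathcal A}$. The Markov property gives $\mathbb E\tau_\varepsilon\le2(T+1)e^{h/\varepsilon^2}$. ∎

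*Proof of Theorem 3.* Under the exponential time hypothesis, the norm $\|A\|_{2\to4}=\max_{\|v\|=1}\|Av\|_4$ of a matrix cannot be approximated within any constant factor in polynomial time [25, Thms. 2.5 and 9.4]. We reduce this problem to ours.

Given a nonzero rational matrix $A$, put $\nu=\max_{i,j}A_{ij}^2$ and

$$
H=(AA^\top+\nu I)^{-1},\qquad M=-H,\qquad a_k=2/\nu,\qquad b_k=\nu/2 .
$$

These data are computable in polynomial time. We have $\alpha_k=1$, and every node is bistable because $0<H_{kk}\le1/\nu<a_k^2b_k$.

Let $S=\max\{\|\xi\|_4^4:\xi\in\mathbb R^n,\ E(\xi)=1\}$. The ellipsoid $\{E\le1\}$ is the image of the unit ball under $[A\ \ \sqrt\nu I]$. Since $\nu\le\|A\|_{2\to4}^2$, we have

$$
\nu^2\le\|A\|_{2\to4}^4\le S\le\big(\|A\|_{2\to4}^2+\nu\big)^2\le4\|A\|_{2\to4}^4 .
$$

For complex $z=x+iy$, we have $\|z\|_4^2\le\|x\|_4^2+\|y\|_4^2\le\sqrt S\,E(z)$. Lemma 3 therefore gives $B\ge1/(4S)$.

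For the reverse bound, let $\xi$ attain $S$, and consider the segment $z=\sqrt{s/S}\,\xi$ with $0\le s\le2$. Using $\|\xi\|_6^6\le S^{3/2}$ and $\nu\le\sqrt S$, we obtain

$$
U(z)\le\frac{s-s^2+s^3/6}{2S}\le\frac{s-2s^2/3}{2S}\le\frac3{16S}.
$$

At $s=2$ this shows $U<0$, whereas $U\ge0$ on $\overline{\mathcal A}$. The last point $z^\circ$ of the segment that lies in $\overline{\mathcal A}$ is thus a limit of points outside $\overline{\mathcal A}$.

Running the gradient flow backward with $u=2\nabla U$ shows that $J\le2U$ on $\mathcal A$, and by continuity on $\overline{\mathcal A}$. Lemma 2 gives $B\le J(z^\circ)\le3/(8S)$. Hence $B\asymp\|A\|_{2\to4}^{-4}$, which proves the theorem. ∎

*Proof of Proposition 2.* Take nodes $0,\dots,m$, all with $a=2$ and $b=1/2$, and let $m$ be large. Put

$$
d=m^{3/4},\qquad \gamma_j=(1+j/d)^{-1/2}.
$$

Let $\sigma_0=-1/d$. For $j\ge1$, let $\sigma_j=-1$ and $c_{j,j-1}=\gamma_j/\gamma_{j-1}$. All other weights are zero. Both $\mathbf 1$ and $\gamma$ are profiles. Solving $-Mx=\mathbf 1$ along the chain gives $d\le\kappa\le d+m$, so $\log\kappa\asymp\log m$.

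Let $\eta_1,\dots,\eta_m$ be independent exponential variables of mean one, and let $G_j=\eta_1+\dots+\eta_j$, with $G_0=0$. Solving the triangular system gives

$$
[e^{tM}]_{j0}=\gamma_j\,\mathbb E\big[e^{-(t-G_j)/d};\,G_j\le t\big],\qquad [e^{tM}]_{ji}\le\pi_{j-i}(t)\quad(1\le i\le j).
$$

The expectation is at most one, so it dominates its own square. With $I_i$ as in the proof of Proposition 1,

$$
tV_j(t)\le\int_0^\infty s\,p_j(s)\,ds\le\gamma_j^2(jd+d^2)+\sum_{i<m}\big(i+\tfrac12\big)I_i\lesssim d^2+m^{3/2}=2d^2 .
$$

Hence $\Pi\lesssim d^2$.

We now bound $B$ using the other profile, $\phi=\gamma$. Let $Z=\sum_{j=1}^m\gamma_j^2\eta_j$ and $\Lambda=\mathbb EZ\asymp d\log m$. The extra damping at nodes $1,\dots,m$ inserts a factor $e^{-\lambda Z}$ in the expectation above, and the extra damping at node $0$ inserts a further factor of at most one. Thus

$$
[K_\lambda(t)]_{m0}\ge\gamma_m\,\mathbb E\big[(1-e^{-\lambda Z})\,e^{-(t-G_m)/d};\,G_m\le t\big].
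$$

We have $\operatorname{Var}Z\le\Lambda$ and $\operatorname{Var}G_m=m=o(d^2)$. By Chebyshev's inequality, the event $\{Z\ge\Lambda/2,\ |G_m-m|\le d\}$ has probability at least $1/2$.

Taking $\lambda=1/\Lambda$ gives $[K_\lambda(t)]_{m0}\gtrsim\gamma_m$ for $m+d\le t\le m+2d$. For this profile, therefore, $\Theta\gtrsim\Lambda d\asymp d^2\log m$. The upper bound in (8) yields

$$
B\lesssim\frac1{d^2\log m}\lesssim\frac1{\Pi\log\kappa}.
$$

The matching lower bound is (12). Finally, $\Theta\asymp\Pi$ for $\phi=\mathbf 1$ by the proof of Theorem 4, which gives the claim about (8). ∎
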